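# CyCaM: Cyclic Cached Momentum for Optimal Acceleration of Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps and momentum are two standard ways to save communication in federated learning. On problems with condition number $\kappa$, federated averaging (FedAvg) with $K$ local steps reaches its limit in $O((\kappa/K)\log(1/\varepsilon))$ rounds, while accelerated gradient descent needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. On heterogeneous data, the two savings are known to combine when the FedAvg update is the gradient of a surrogate loss, as it is for quadratic clients. For general convex clients such a loss need not exist.

We show that the savings combine for all smooth strongly convex clients. Our method, CyCaM (**cy**clic **ca**ched **m**omentum), converges to exactly the limit of FedAvg in $O(\sqrt{\kappa/K}\log(1/\varepsilon))$ rounds, with at most $K$ gradient calls per client per round and no assumption on heterogeneity. A matching lower bound holds for all span algorithms, even when FedAvg is unbiased. Together these bounds determine the round complexity of federated optimization under bounded average drift. CyCaM applies to any periodic sequence of convex gradient, proximal and mixing steps, with constants independent of the period. Without strong convexity it attains a fixed-point residual of $O(1/R^2)$ in $R$ rounds.

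## 1. Introduction

FedAvg [17] lets each client take $K$ gradient steps between two averaging operations. With step size $1/L$, a round contracts the distance to the limit by $(1-1/\kappa)^K$, so local steps divide the number of rounds by $K$ [16]. This limit $x^\circ$ can differ from the minimizer $x^\star$ of the average loss.

The point $x^\circ$ is nevertheless a useful target. Its distance to $x^\star$ is controlled by the *average drift at optimum*, which Wang et al. [24] found to be nearly zero on several federated tasks with very dissimilar clients. In first-order meta-learning, $x^\circ$ is itself the initialization being trained [6, 21].

Practical systems add momentum to FedAvg [10, 12]. For quadratic clients, Charles and Konečný [6] proved that FedAvg is gradient descent on a surrogate loss, so server momentum reaches $x^\circ$ in about $\sqrt{\kappa/K}$ rounds. Charles and Rush [7] extended the surrogate to losses whose iterated gradient maps are conservative, and showed that this property can fail.

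For general strongly convex clients, even with zero drift, the best published guarantee we know with $K$ gradient calls per round is $\min\{\kappa/K,\sqrt\kappa\}\log(1/\varepsilon)$. It uses either local steps or momentum, but not both. This leaves two questions:

- Can the limit of FedAvg be reached in $\sqrt{\kappa/K}$ rounds when there is no surrogate loss?
- How many rounds does federated optimization require when the average drift is small?

We answer both. Our contributions are as follows.

- We propose CyCaM, which accelerates any cycle of convex gradient steps without moving its fixed point. If one pass of the cycle contracts by $q$, CyCaM evaluates each step only $O((1-q)^{-1/2}\log(1/\varepsilon))$ times in expectation (Theorem 1).
- For FedAvg this gives $O(\sqrt{\kappa/K}\log(1/\varepsilon))$ rounds (Theorem 2). At $K=\sqrt\kappa$, the dependence on $\kappa$ improves from $\kappa^{1/2}$ to $\kappa^{1/4}$. The analysis covers stochastic gradients, and a restarted version covers convex losses (Theorem 3).
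- We prove matching lower bounds for zero and for positive drift (Theorem 4). They allow randomization and unlimited local computation.

Sec. 2 discusses earlier work and Sec. 3 reviews FedAvg. Sec. 4 rewrites FedAvg as a cycle, and Sec. 5 develops CyCaM. Upper and lower bounds appear in Secs. 6 and 7. All proofs are in the appendices.

## 2. Related Works

**The limit of FedAvg.** Linear convergence to $x^\circ$ is proved in [16], and guarantees in terms of the average drift in [24]. The surrogate loss is developed in [6, 7]. For quadratics, [6, 25] study the trade-off between its conditioning and its bias. The restriction of the surrogate technique to special losses is pointed out in [24].

**Accelerated local training.** Accelerated variants of local SGD are analyzed for identically distributed clients in [13, 26]. For unrelated clients, $\sqrt\kappa$ rounds are necessary [3], and ProxSkip [18] attains this number using local steps. Better rates are possible under Hessian similarity [23], which we do not assume. Optimal methods are also known for a penalized, personalized objective [11], whose solution is not the limit of FedAvg.

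The operator version of ProxSkip [29] can be applied to the clients' $K$-step updates. It then needs about $\sqrt{\kappa/K}$ averaging operations, but about $\kappa$ gradient calls per client. With $K$ calls per round it is therefore no faster than FedAvg.

**Accelerated variance reduction.** The ingredients of a single CyCaM step come from finite-sum minimization. The gradient estimator is that of SAGA [9]. A separate, slowly moving query point for each component appears in [14, 30], and the use of momentum to absorb variance in [1, 14, 30]. Skipping an operation at random and replacing it by a stored vector is the mechanism of [18]. Those analyses compare all components with one minimizer. We retain the order of the steps and compare each step with its own point on a limit cycle, so no objective function is needed.

**Mixing as a gradient step.** We write mixing as a gradient step on a quadratic penalty [28]. As in DecentLaM [27], we apply momentum to this penalty as well as to the losses. That paper shows that doing so preserves the fixed point when each gradient step is followed by one mixing step, a case in which the iteration has a potential.

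## 3. Federated Averaging

**Problem.** A group of $M$ clients wishes to solve
$$\min_x\ f(x)=\frac1M\sum_{m=1}^M f_m(x),$$
where $x$ ranges over $\mathbb R^d$ or $\ell^2$, and only client $m$ can evaluate gradients of $f_m$.

**FedAvg.** Given a step size $\eta$, let $S_m$ be the $K$-fold composition of $I-\eta\nabla f_m$. FedAvg iterates the map
$$S=\frac1M\sum_{m=1}^M S_m .$$
We write $x^\circ$ for a fixed point of $S$.

**Rounds.** In one round, each client makes at most $K$ gradient calls. The server then averages one vector from each client and returns the result.

**Assumptions.**

**A.1** Each $f_m$ is convex and $L$-smooth, and $0<\eta\le 1/L$.

**A.2** Each $f_m$ is $\mu$-strongly convex with $0<\mu<L$, and $Q:=1/(\eta\mu K)\ge1$.

**A.3** A gradient call returns the mean of $b$ fresh independent samples. Each sample is unbiased and has variance at most $\sigma^2$.

Gradients are *exact* if $\sigma=0$. We put $\kappa=L/\mu$, so that $Q=\kappa/K$ when $\eta=1/L$. The condition $Q\ge 1$ only excludes the case in which FedAvg already gains a constant factor in every round.

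**Average drift.** Following [24], the average drift at optimum is
$$\rho=\frac{\|x^\star-S(x^\star)\|}{\eta K}.$$
It vanishes if the clients share a minimizer. It also vanishes if they come in mirror pairs $f_m(x)$ and $f_m(2x^\star-x)$, however far apart their minimizers are. The next fact is standard [16, 24].

**Proposition 1.** *Under A.1–A.2, $S$ is a contraction with factor $(1-\eta\mu)^K\le e^{-1/Q}$, and $\|x^\circ-x^\star\|\le2\rho/\mu$.* (Proof in Appendix A.)

## 4. FedAvg Is a Cycle of Gradient Steps

**A round need not have a potential.** The usual analysis of server momentum needs $I-S$ to be a gradient field. For $K=2$, the Jacobian of $S_m$ is $(I-\eta H')(I-\eta H)$, where $H$ and $H'$ are Hessians at two successive local iterates. It is symmetric only if these Hessians commute. A related obstruction is known for periodic projections onto three or more convex sets, whose limit cycles have no variational characterization [4].

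One could instead run a momentum method inside the local loop. This changes $S_m$ and, in general, the limit, so Proposition 1 no longer controls the bias.

**Each step has a potential.** Call a map on a real Hilbert space an *elementary step* if it has the form
$$\Phi_j(z)=a_j\big(z-\nabla\psi_j(z)\big),\qquad a_j\in(0,1],\quad \psi_j\text{ convex and 1-smooth}.\tag{1}$$
A *cycle* is a composition $\Phi=\Phi_n\circ\dots\circ\Phi_1$, and its *factor* is $q=\prod_j a_j$. The map $\Phi$ is $q$-Lipschitz. A fixed point $z^\circ$ of $\Phi$ generates the *limit cycle*
$$z_1^\circ=z^\circ,\qquad z^\circ_{j+1}=\Phi_j(z_j^\circ),\qquad z^\circ_{n+1}=z^\circ .$$

**Proposition 2.** *The following are elementary steps.* (Proof in Appendix A.)

1. *A gradient step of size $\eta\le1/L$ on an $L$-smooth, $\mu$-strongly convex function, where $0\le\mu<L$. Here $a=1-\eta\mu$.*
2. *A mixing step $z\mapsto Wz$, where $W$ is self-adjoint and $0\preceq W\preceq I$. Here $a=1$.*
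3. *The proximal map of a proper closed convex function. Here $a=1$.*

**The FedAvg cycle.** Stack the client models as $z=(x_1,\dots,x_M)$, with norm $\|z\|^2=\frac1M\sum_m\|x_m\|^2$. In this norm, $F(z)=\frac1M\sum_m f_m(x_m)$ has gradient $(\nabla f_m(x_m))_m$ and inherits the constants $\mu$ and $L$. Averaging is the orthogonal projection $\Pi$ onto the vectors with equal blocks.

FedAvg is therefore a cycle with $n=K+1$ steps: $K$ gradient steps on $F$, followed by $\Pi$. Its factor is $q=(1-\eta\mu)^K$, and its fixed point is $(x^\circ,\dots,x^\circ)$.

Other cycles include local epochs over a fixed order of minibatches, decentralized gradient descent with periodic positive semidefinite mixing matrices, and cyclic projections.

## 5. Accelerating a Cycle: CyCaM

**CyCaM development.** We call one pass through the $n$ steps a *lap*. CyCaM performs as many laps as the original method, but evaluates few of the steps. Each step $j$ stores a query point $w_j$ and the gradient $g_j$ last obtained there. Usually the step reuses $g_j$. With probability $p$ it is *refreshed*: $w_j$ moves a fraction $\theta$ of the way toward the current iterate, and a new gradient is computed. The change in the gradient is scaled by $1/p$, which makes the step unbiased.

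The parameters are set by the following balance. If a refresh would change the gradient by $\Delta$, random skipping adds variance of order $\|\Delta\|^2/p$. Moving $w_j$ slowly gains a term of order $\|\Delta\|^2/\theta$ from convexity and smoothness. We can therefore take $p$ as small as $2\theta$. The stored points move at rate $p\theta$ per lap, which must keep pace with the contraction $1-q^2$. This gives $p\approx\sqrt{2(1-q^2)}$.

> **Algorithm 1: CyCaM**
>
> **Require:** a cycle (1), an initial point $z^{(0)}$, and a number of laps $T$. Set $z=z^{(0)}$, $A_0=0$, and $w_j=z^{(0)}$, $g_j=0$ for all $j$.
>
> **For** $t=1,\dots,T$, set
> $$A_t=1+q^2A_{t-1},\qquad p_t=\min\{1,\sqrt{2/A_t}\},\qquad \theta_t=1/(A_tp_t),$$
> and **for** $j=1,\dots,n$ do:
>
> 1. Set $v\leftarrow g_j$.
> 2. With probability $p_t$, independently of the past, refresh step $j$:
>    - set $w_j\leftarrow(1-\theta_t)w_j+\theta_t z$;
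>    - let $g$ be the result of a gradient call for $\psi_j$ at $w_j$;
>    - set $v\leftarrow g_j+(g-g_j)/p_t$, and then $g_j\leftarrow g$.
> 3. Set $z\leftarrow a_j(z-v)$.
>
> **Return** $z^{(T)}=z$.

Since $p_1=\theta_1=1$, the first lap is an ordinary lap that fills the caches.

**Remark 1.** Suppose gradients are exact, $z$ is on the limit cycle, and $(w_j,g_j)=(z_j^\circ,\nabla\psi_j(z_j^\circ))$ for all $j$. Then CyCaM follows the limit cycle for every outcome of the coins. The momentum adds no bias.

**Federated implementation.** The clients share a random seed, and each stores its own block of $z$, $w_j$ and $g_j$. Refreshing a step $j\le K$ costs one gradient call per client. Refreshing step $K+1$ costs one averaging operation, because $\nabla\psi_{K+1}(w)=w-\Pi w$. Everything else is local. The output $\hat x$ is the average of the blocks of $z^{(T)}$.

We close a round whenever an average is needed or $K$ gradient calls have been made in that round. If every step is refreshed $N$ times in expectation, the expected number of rounds, including the final average, is at most
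$$N+KN/K+1=2N+1.\tag{2}$$

**Efficient implementation.** Skipped steps need not be executed one at a time. Each has the form $z\mapsto az+c$ with scalar $a$, and so does any composition of them. A balanced binary tree of these compositions supports a cache update, or a jump over part of a lap, in $O(\log(n+1))$ vector operations. Consecutive skipped laps form a geometric sum. CyCaM thus uses $O(\log(n+1))$ vector operations per refresh and stores $O(n)$ vectors.

## 6. Convergence Analysis of CyCaM

### 6.1 Strongly-convex scenario

We first treat an arbitrary cycle.

**Theorem 1.** *Let a cycle have factor $q\le1$ and a fixed point $z^\circ$. Suppose that, given the past, a gradient call for $\psi_j$ is unbiased with variance at most $\sigma_j^2$. Then Algorithm 1 satisfies*
$$\mathbb E\|z^{(T)}-z^\circ\|^2\le\underbrace{q^{2T}\|z^{(0)}-z^\circ\|^2}_{\text{rate of the original cycle}}+\underbrace{\frac{3A_T}{p_T}\sum_{j=1}^n a_j^2\sigma_j^2}_{\text{gradient noise}}.\tag{3}$$
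*The expected number of refreshes of each step is*
$$N_T\le\sqrt{8T\big(1+(1-q^2)T\big)}.\tag{4}$$
*In particular, let $q<1$, $\varepsilon\le1/e$, and let gradients be exact. Then $9(1-q)^{-1/2}\ln(1/\varepsilon)$ expected refreshes of each step suffice for $\mathbb E\|z^{(T)}-z^\circ\|^2\le\varepsilon^2\|z^{(0)}-z^\circ\|^2$.* (Proof in Appendix C.)

With exact gradients, (3) is the guarantee obtained by evaluating every step in every lap. Neither it nor (4) depends on $n$ or on the size of the limit cycle.

**Theorem 2.** *Under A.1–A.3, let $\varepsilon\le 1/e$. Run CyCaM on the FedAvg cycle from $(x^{(0)},\dots,x^{(0)})$ for $T=\lceil Q\ln(1/\varepsilon)\rceil$ laps. The expected number of rounds is at most $19\sqrt Q\ln(1/\varepsilon)$, and*
$$\mathbb E\|\hat x-x^\circ\|^2\le\varepsilon^2\|x^{(0)}-x^\circ\|^2+\frac{5\sqrt Q}{b}\cdot\frac{\eta\sigma^2}{\mu}.$$
(Proof in Appendix C.)

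**Remark 2.** With batch size $b=\lceil\sqrt Q\rceil$, the noise term is $O(\eta\sigma^2/\mu)$, as for constant-step SGD. Each client then uses $O(KT)$ samples in expectation, the same order as $T$ rounds of FedAvg with batch size one. The bound does not give a speedup in $M$.

To minimize $f$ beyond the bias of FedAvg, we follow CyCaM with restarted accelerated gradient descent. Write $\bar Q=\min\{Q,\kappa\}$ and $\ln_+u=\max\{0,\ln u\}$.

**Corollary 1.** *Assume A.1–A.2 and exact gradients. Let $\|x^\star\|\le D$, $\rho\le\bar\rho\le\mu D$ and $\varepsilon\le D/2$. With probability at least $4/5$, a point within distance $\varepsilon$ of $x^\star$ can be found in*
$$O\Big(\sqrt{\bar Q}\,\ln\frac D\varepsilon+\sqrt\kappa\,\ln_+\frac{8\bar\rho}{\mu\varepsilon}\Big)$$
*rounds.* (Proof in Appendix C.)

### 6.2 Convex scenario

When $q=1$, we measure progress by the fixed-point residual. We combine Theorem 1 with recursive regularization, introduced for convex minimization in [2] and used for monotone operators in [8].

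**Theorem 3.** *Let a cycle have factor $q=1$ and a fixed point $z^\circ$, and let gradients be exact. For every integer $J\ge1$, the restarted version of CyCaM in Appendix D refreshes each step at most $15\cdot2^J$ times in expectation. Its output $y$ satisfies*
$$\mathbb E\|y-\Phi(y)\|\le 11\cdot4^{-J}\|z^{(0)}-z^\circ\|.$$

**Corollary 2.** *Assume A.1 and exact gradients, and suppose $S$ has a fixed point $x^\circ$. In $O(R)$ expected rounds, one can find $\hat x$ with $\mathbb E\|\hat x-S(\hat x)\|\le\|x^{(0)}-x^\circ\|/R^2$.* (Proof in Appendix D.)

Halpern's iteration gives a residual of order $1/R$ [15], which is optimal for general nonexpansive maps [22]. The order $1/R^2$ is the best possible for deterministic methods even for a single gradient step [19].

### 6.3 Comparison with existing methods

Table 1 compares the guarantees under the same budget of $K$ gradient calls per round.

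| Method | Clients | Limit | Rounds |
|---|---|---|---|
| FedAvg [16, 24] | general | $x^\circ$ | $\kappa/K$ |
| Accelerated gradient descent [20] | general | $x^\star$ | $\sqrt\kappa$ |
| Operator ProxSkip [29] applied to $I-S_m$ | general | $x^\circ$ | $\kappa/K$ |
| Server momentum [6] | quadratic | $x^\circ$ | $\sqrt{\kappa/K}$ |
| Server momentum [7] | conservative local maps | $x^\circ$ | $\sqrt{\kappa/K}$ |
| **CyCaM (Theorem 2)** | **general** | $x^\circ$ | $\sqrt{\kappa/K}$ |
| **Lower bound (Theorem 4)** | quadratic | $x^\circ=x^\star$ | $\sqrt{\kappa/K}$ |

*Table 1. Round complexity under A.1–A.2 with $\eta=1/L$ and exact gradients. Constants and the factor $\log(1/\varepsilon)$ are omitted.*

## 7. Optimality of CyCaM

**Span algorithms.** Each client starts with the zero vector. Between communications, it may form linear combinations of its stored vectors and evaluate its own gradient at them, any finite number of times. At a communication, all stored vectors may be shared. The output is a stored vector, and every choice may be adaptive or random. The method of Corollary 1 belongs to this class.

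**Theorem 4.** *Let $K\ge2$, $\eta\le1/L$, $\bar Q\ge100$ and $0\le\bar\rho\le\mu D$. Consider all instances with four quadratic clients on $\ell^2$ that satisfy A.1–A.2, $\|x^\star\|\le D$ and $\rho\le\bar\rho$. Suppose that, on each such instance, a span algorithm with $R$ rounds comes within distance $\varepsilon$ of $x^\star$ with positive probability. Then*
$$R+1\ge\max\Big\{\frac{\sqrt{\bar Q}}{11}\ln\frac D\varepsilon,\ \frac{\sqrt{\kappa-1}}2\ln_+\frac{\bar\rho}{\mu\varepsilon}\Big\}.$$
(Proof in Appendix E.)

This matches Corollary 1 up to absolute constants, including a constant factor in $\bar\rho$. The first term comes from an instance with $x^\circ=x^\star$. It therefore also shows that Theorem 2 is optimal when $100\le Q\le\kappa$.

The second term uses the chain construction of [3, 20]. That chain has nonzero drift, so it cannot give the first term. We superimpose two chains with different curvatures and choose them so that their drifts cancel exactly.

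The number of gradient calls in Theorem 1 is also optimal for general cycles. This follows from the block construction of [14].

**Proposition 3.** *For every $n$ and $q\in[3/4,1)$, there is a cycle with $n$ steps and factor $q$ with the following property. Suppose the queries and output $z$ of an algorithm lie in the span of the gradients it has received, and $\mathbb E\|z-z^\circ\|^2\le\varepsilon^2\|z^\circ\|^2$. Then the algorithm makes at least $\frac n4(1-q)^{-1/2}\ln(1/\varepsilon)$ gradient calls in expectation.* (Proof in Appendix E.)

## 8. Conclusion

Local steps and momentum can be combined at the optimal rate without a surrogate loss, and the same acceleration holds for every cycle of convex gradient steps. In the federated setting, CyCaM requires full participation and clients that keep $O(K)$ vectors between rounds. We leave open whether this memory can be reduced at the same rate.

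## Appendix A. Preliminary

**Smoothness.** Every convex 1-smooth function $\psi$ satisfies [20, Theorem 2.1.5]
$$\psi(w')\le\psi(u)+\langle\nabla\psi(w'),w'-u\rangle-\tfrac12\|\nabla\psi(w')-\nabla\psi(u)\|^2\quad\text{for all }u,w'.\tag{5}$$
Adding (5) to the same inequality with $u$ and $w'$ exchanged gives $\langle\nabla\psi(w')-\nabla\psi(u),w'-u\rangle\ge\|\nabla\psi(w')-\nabla\psi(u)\|^2$. Hence $I-\nabla\psi$ is nonexpansive, and the step (1) is $a_j$-Lipschitz.

**Proof of Proposition 2.** For a gradient step on $F$, take
$$\psi(z)=\frac{\eta}{1-\eta\mu}\Big(F(z)-\frac\mu2\|z\|^2\Big).$$
This function is convex, its smoothness constant is $\eta(L-\mu)/(1-\eta\mu)\le1$, and $(1-\eta\mu)(z-\nabla\psi(z))=z-\eta\nabla F(z)$.

For a mixing step, take $\psi(z)=\frac12\langle z,(I-W)z\rangle$. For a proximal map, take the Moreau envelope, which is convex and 1-smooth with gradient $I-\mathrm{prox}$. ∎

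**Proof of Proposition 1.** Each local step is $(1-\eta\mu)$-Lipschitz, so $S$ is Lipschitz with constant $q=(1-\eta\mu)^K\le e^{-1/Q}$. Therefore
$$\|x^\circ-x^\star\|\le\|S(x^\circ)-S(x^\star)\|+\|S(x^\star)-x^\star\|\le q\|x^\circ-x^\star\|+\eta K\rho.$$
The inequality $1/(1-e^{-u})\le1+1/u$ gives $1/(1-q)\le1+Q\le2Q$. Finally, $2Q\eta K\rho=2\rho/\mu$. ∎

## Appendix B. Descent Lemma

Each step has its own Bregman divergence, centered at its own point of the limit cycle:
$$B_j(w)=\psi_j(w)-\psi_j(z_j^\circ)-\langle\nabla\psi_j(z_j^\circ),w-z_j^\circ\rangle\ge0 .$$

**Lemma 1.** *Let $z,w$ be the values of $z,w_j$ just before step $j$ of lap $t$, and let $z^+,w^+$ be their values just after it. Then*
$$\frac1{a_j^2}\mathbb E\|z^+-z^\circ_{j+1}\|^2+2A_t\,\mathbb EB_j(w^+)\le\mathbb E\|z-z_j^\circ\|^2+2(A_t-1)\,\mathbb EB_j(w)+\frac{3\sigma_j^2}{p_t}.$$

*Proof.* We drop the subscripts of $a_j,\psi_j,B_j,A_t,p_t,\theta_t$. Either $p=1$ and $\theta=1/A$, or $p<1$ and $\theta=p/2$. In both cases $\theta\in(0,1]$ and
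$$\frac{2(1-p)}p\le\frac{1-\theta}\theta.\tag{6}$$

Let $\mathbb E'$ denote expectation conditional on everything before this step. The following quantities are determined by that history:
$$w'=(1-\theta)w+\theta z,\qquad e=z-z_j^\circ,\qquad \zeta=g_j-\nabla\psi(w),$$
$$d=\nabla\psi(w')-\nabla\psi(z_j^\circ),\qquad\Delta=\nabla\psi(w')-\nabla\psi(w).$$
Here $g_j$ is the cached gradient before the step, and $\zeta$ is its error.

*The iterate.* We have $v=g_j+(\xi/p)(g-g_j)$, where $\xi$ is an independent Bernoulli$(p)$ variable and $g$ is a gradient call at $w'$. Thus $\mathbb E'v=\nabla\psi(w')$, and
$$\mathbb E'\|v-\nabla\psi(w')\|^2=\frac1p\mathbb E'\|g-g_j\|^2-\|\Delta-\zeta\|^2\le\frac{1-p}p\|\Delta-\zeta\|^2+\frac{\sigma_j^2}p .$$
Since $z^+-z_{j+1}^\circ=a\big(e-v+\nabla\psi(z_j^\circ)\big)$, it follows that
$$\frac1{a^2}\mathbb E'\|z^+-z^\circ_{j+1}\|^2\le\|e\|^2-2\langle d,e\rangle+\|d\|^2+\frac{2(1-p)}p\big(\|\Delta\|^2+\|\zeta\|^2\big)+\frac{\sigma_j^2}p.\tag{7}$$

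*The query point.* Apply (5) to $B$, once with $u=w$ and weight $1-\theta$, and once with $u=z_j^\circ$ and weight $\theta$. We have $\nabla B(w')=d$ and $w'-(1-\theta)w-\theta z_j^\circ=\theta e$. Both $B$ and $\nabla B$ vanish at $z_j^\circ$. Hence
$$B(w')\le(1-\theta)B(w)+\theta\langle d,e\rangle-\frac{1-\theta}2\|\Delta\|^2-\frac\theta2\|d\|^2 .$$
Moreover, $\mathbb E'B(w^+)=pB(w')+(1-p)B(w)$ and $Ap=1/\theta$. Therefore
$$2A\,\mathbb E'B(w^+)\le2(A-1)B(w)+2\langle d,e\rangle-\frac{1-\theta}\theta\|\Delta\|^2-\|d\|^2.\tag{8}$$

*Combining.* Add (7) and (8). The terms involving $d$ cancel, and the coefficient of $\|\Delta\|^2$ is nonpositive by (6).

It remains to bound the term involving $\zeta$. In the first lap it vanishes, because $p_1=1$. Afterwards $\mathbb E\|\zeta\|^2\le\sigma_j^2$ by induction over laps: an independent coin either keeps the old error or replaces it by one with second moment at most $\sigma_j^2$. Taking full expectations proves the lemma. ∎

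## Appendix C. Convergence Analysis for the Strongly-convex Scenario

### C.1 Proof of Theorem 1

**Error bound.** Let $E_{t,j}=\mathbb E\|z-z_j^\circ\|^2$ just before step $j$ of lap $t$. Let $E_{t,n+1}=E_{t+1,1}$ be the corresponding value at the end of the lap. Let $V_{t,j}=\mathbb EB_j(w_j)$ at the end of lap $t$, and note that only step $j$ changes $w_j$. Define the weights
$$\omega_{t,j}=q^{2(T-t)}\prod_{i=j}^n a_i^2 .$$
They satisfy
$$\omega_{t,j}/a_j^2=\omega_{t,j+1},\qquad\omega_{t,n+1}=\omega_{t+1,1},\qquad\omega_{t,j}(A_t-1)=\omega_{t-1,j}A_{t-1}.$$
Multiplying Lemma 1 by $\omega_{t,j}$ gives
$$\omega_{t,j+1}E_{t,j+1}+2\omega_{t,j}A_tV_{t,j}\le\omega_{t,j}E_{t,j}+2\omega_{t-1,j}A_{t-1}V_{t-1,j}+\frac{3\omega_{t,j}\sigma_j^2}{p_t}.$$

Sum over $t$ and $j$. The $E$ terms telescope along the run, and for each $j$ the $V$ terms telescope in $t$. Using $A_0=0$, $V_{T,j}\ge0$, $\omega_{T,n+1}=1$ and $\omega_{1,1}=q^{2T}$, we obtain
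$$E_{T,n+1}\le q^{2T}E_{1,1}+\sum_{t,j}\frac{3\omega_{t,j}\sigma_j^2}{p_t}.$$
Now $\omega_{t,j}\le q^{2(T-t)}a_j^2$, $p_t\ge p_T$ and $\sum_{t=1}^Tq^{2(T-t)}=A_T$. This proves (3).

**Number of refreshes.** The terms of $A_t=\sum_{i<t}q^{2i}$ are nonincreasing, so $A_t\ge(t/T)A_T$ for $t\le T$. Hence
$$N_T=\sum_{t=1}^Tp_t\le\sqrt{\frac{2T}{A_T}}\sum_{t=1}^Tt^{-1/2}\le T\sqrt{\frac 8{A_T}} .$$
Put $\delta=1-q^2$. The inequality $(1-\delta)^T\le1/(1+\delta T)$ gives $A_T\ge T/(1+\delta T)$, which also holds when $\delta=0$. This proves (4).

For the last claim, let $\ell=\ln(1/\varepsilon)\ge1$ and $T=\lceil\ell/(1-q)\rceil\le2\ell/(1-q)$. Then $q^T\le\varepsilon$ and $\delta T\le4\ell$. By (4), $N_T^2\le80\ell^2/(1-q)$. ∎

### C.2 Proof of Theorem 2

Let $\ell=\ln(1/\varepsilon)$. For the FedAvg cycle, $q\le e^{-1/Q}$ and $1-q^2\le2\eta\mu K=2/Q$. Since $Q\ell\le T\le2Q\ell$, we have $q^T\le\varepsilon$ and
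$$N_T\le\sqrt{16Q\ell(1+4\ell)}\le9\sqrt Q\,\ell .$$
By (2), the expected number of rounds is at most $19\sqrt Q\,\ell$.

For $j\le K$, the formula for $\psi_j$ in Appendix A allows $a_j^2\sigma_j^2=\eta^2\sigma^2/b$. Averaging is exact, so $\sigma_{K+1}=0$. Also,
$$A_T\le\frac1{1-e^{-2/Q}}\le1+\frac Q2\le\frac{3Q}2,\qquad\frac1{p_T}=\max\{1,\sqrt{A_T/2}\}\le\sqrt Q .$$
The noise term in (3) is therefore at most
$$\frac92Q^{3/2}\,\frac{K\eta^2\sigma^2}{b}=\frac{9\sqrt Q}{2b}\cdot\frac{\eta\sigma^2}\mu .$$
Finally, $\|\hat x-x^\circ\|=\|\Pi(z^{(T)}-z^\circ)\|\le\|z^{(T)}-z^\circ\|$. ∎

### C.3 Proof of Corollary 1

Accelerated gradient descent on $f$ uses one round per iteration and satisfies $f(x_k)-f(x^\star)\le2L\|x_0-x^\star\|^2/(k+1)^2$ [5, Theorem 4.4]. By strong convexity, a stage of $\lceil4\sqrt\kappa\rceil$ iterations halves the distance to $x^\star$. If $Q\ge\kappa$, running $\lceil\log_2(D/\varepsilon)\rceil$ stages from zero proves the claim.

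Suppose $Q<\kappa$. Proposition 1 gives $\|x^\circ\|\le3D$. Apply Theorem 2 from zero with relative accuracy $\varepsilon/(21D)$, so that $\mathbb E\|\hat x-x^\circ\|^2\le\varepsilon^2/49$. Abort if the number of rounds exceeds ten times the bound in that theorem.

By Markov's inequality, with probability at least $1-1/10-4/49>4/5$, the run finishes and $\|\hat x-x^\circ\|\le\varepsilon/2$. On this event,
$$\|\hat x-x^\star\|\le\varepsilon/2+2\bar\rho/\mu .$$
If $\bar\rho\le\mu\varepsilon/4$, we are done. Otherwise this distance is at most $4\bar\rho/\mu$, and $\lceil\log_2(4\bar\rho/(\mu\varepsilon))\rceil\le\log_2(8\bar\rho/(\mu\varepsilon))$ further stages suffice. ∎

## Appendix D. Convergence Analysis for the Convex Scenario

### D.1 Proof of Theorem 3

**The restarted method.** Since $\Phi$ is nonexpansive, $G=I-\Phi$ is monotone and 2-Lipschitz. Put $y_0=z^{(0)}$, $\nu_i=4^{i-J}$ and $\bar\nu_i=\sum_{l=1}^i\nu_l$. For $i=1,\dots,J$, define
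$$G_i(z)=G(z)+\sum_{l=1}^i\nu_l(z-y_{l-1}).$$
The unique zero $u_i$ of $G_i$ is the fixed point of
$$z\mapsto\frac1{1+\bar\nu_i}\Big(\Phi(z)+\sum_{l=1}^i\nu_ly_{l-1}\Big).$$
This map is the original cycle followed by one elementary step with a known linear $\psi$. Its factor is $q_i=1/(1+\bar\nu_i)$. Stage $i$ runs Algorithm 1 on this cycle from $y_{i-1}$ for $T_i=3/\nu_i$ laps and returns $y_i$. The final output is $y=y_J$.

**Cost.** We have $1-q_i^2\le2\bar\nu_i\le\frac83\nu_i$. By (4), stage $i$ refreshes each step at most $\sqrt{216/\nu_i}\le15\cdot2^{J-i}$ times in expectation. The sum over stages is at most $15\cdot2^J$.

**Distances.** Set $G_0=G$, $u_0=z^\circ$ and $D_0=\|y_0-u_0\|$. We have $G_{i-1}(u_{i-1})=0$ and $G_{i-1}(u_i)=\nu_i(y_{i-1}-u_i)$. Monotonicity of $G_{i-1}$ gives $\langle y_{i-1}-u_i,u_i-u_{i-1}\rangle\ge0$, and so
$$\|y_{i-1}-u_i\|^2+\|u_i-u_{i-1}\|^2\le\|y_{i-1}-u_{i-1}\|^2.\tag{9}$$

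Since $(1+\nu)^{1/\nu}\ge2$ for $\nu\in(0,1]$, we have $q_i^{T_i}\le1/8$. Apply Theorem 1 conditionally on the earlier stages, and use Jensen's inequality and (9). This gives
$$\mathbb E\|y_i-u_i\|\le\tfrac18\mathbb E\|y_{i-1}-u_i\|\le\tfrac18\mathbb E\|y_{i-1}-u_{i-1}\|\le8^{-i}D_0 .$$
Using (9) again, for every $l\le J$,
$$\mathbb E\|u_J-y_{l-1}\|\le\mathbb E\|u_l-y_{l-1}\|+\sum_{i=l+1}^J\mathbb E\|u_i-u_{i-1}\|\le\sum_{i\ge l}8^{1-i}D_0=\tfrac{64}7\,8^{-l}D_0 .$$

**Residual.** Because $G_J(u_J)=0$,
$$\mathbb E\|G(y_J)\|\le2\,\mathbb E\|y_J-u_J\|+\sum_{l=1}^J\nu_l\,\mathbb E\|u_J-y_{l-1}\|\le\Big(2\cdot8^{-J}+\tfrac{64}7\,4^{-J}\Big)D_0\le11\cdot4^{-J}D_0 .$$
∎

### D.2 Proof of Corollary 2

Apply Theorem 3 to the FedAvg cycle with $\mu=0$, taking the least $J$ with $4^J\ge11R^2$. The added step acts on each client's block separately, so it needs no gradient call or communication. The counting in (2) gives $O(2^J)=O(R)$ expected rounds.

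One further round computes $\Phi(y)=(\hat x,\dots,\hat x)$. By nonexpansiveness,
$$\|\hat x-S(\hat x)\|=\|\Phi(y)-\Phi(\Phi(y))\|\le\|y-\Phi(y)\|.$$
Taking expectations proves the claim. ∎

## Appendix E. Lower Bounds

### E.1 Proof of Theorem 4

**Quadratic clients.** Let $\varphi(\lambda)=\eta\sum_{k=0}^{K-1}(1-\eta\lambda)^k$. For $f_m(x)=\frac12\langle x,H_mx\rangle-\langle h_m,x\rangle$, summing the $K$ local gradients gives
$$x-S_m(x)=\varphi(H_m)\nabla f_m(x)=\varphi(H_m)(H_mx-h_m).\tag{10}$$

**A family of instances.** Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. For $i\in\{1,2\}$, take parameters $\lambda_i\in[\mu,L]$ and $\tau_i\ge0$. Put $r_i=\exp(-\tau_i)$ and $v_{i,k}=(e_k-r_ie_{k+1})/\sqrt{1+r_i^2}$ for $k\ge1$. The operators
$$P_{i,\mathrm{odd}}=\sum_{k\text{ odd}}v_{i,k}v_{i,k}^\top,\qquad P_{i,\mathrm{even}}=e_1e_1^\top+\sum_{k\text{ even}}v_{i,k}v_{i,k}^\top$$
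are orthogonal projections.

The four clients are indexed by $m=(i,\mathrm{odd})$ and $m=(i,\mathrm{even})$. Their Hessians and linear terms are
$$H_m=\mu I+(\lambda_i-\mu)P_m,\qquad h_{i,\mathrm{odd}}=0,\qquad h_{i,\mathrm{even}}=t_ie_1,$$
with scalars $t_1,t_2$ to be chosen. All four losses are $\mu$-strongly convex and $L$-smooth.

For $s>0$, let $\tilde x$ have coordinates proportional to $\exp(-sk)$. For $k\ge2$,
$$\big[(P_{i,\mathrm{odd}}+P_{i,\mathrm{even}})\tilde x\big]_k=\tilde x_k-\frac{r_i(\tilde x_{k-1}+\tilde x_{k+1})}{1+r_i^2}=\beta_i\tilde x_k,\qquad\beta_i:=1-\frac{\cosh s}{\cosh\tau_i}.$$
For any polynomial $u$, we have $u(H_m)=u(\mu)(I-P_m)+u(\lambda_i)P_m$. Consequently, for $k\ge2$,
$$\Big[\sum_mu(H_m)\tilde x\Big]_k=\big((4-\beta_1-\beta_2)u(\mu)+\beta_1u(\lambda_1)+\beta_2u(\lambda_2)\big)\tilde x_k.\tag{11}$$

**Progress per round.** Let $\mathcal E_k=\mathrm{span}\{e_1,\dots,e_k\}$. The gradient map of an odd client preserves $\mathcal E_k$ for even $k$, and that of an even client preserves $\mathcal E_k$ for odd $k$.

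Before the first communication, odd clients store only zero and even clients store only vectors in $\mathcal E_1$. If all stored vectors lie in $\mathcal E_k$ at a communication, they remain in $\mathcal E_{k+1}$ until the next one. The output after $R$ rounds thus lies in $\mathcal E_{R+1}$, whatever the random choices. If $x^\star=\tilde x$, the error is at least $\exp(-s(R+1))\|x^\star\|$. Accuracy $\varepsilon$ then requires
$$R+1\ge\frac1s\ln\frac{\|x^\star\|}\varepsilon.\tag{12}$$

**An instance with zero drift.** Let $\lambda_2=\mu\bar Q=\min\{L,1/(\eta K)\}$. For $\lambda\in[0,\lambda_2]$,
$$-\varphi'(\lambda)=\eta^2\sum_{k=1}^{K-1}k(1-\eta\lambda)^{k-1}\in\Big[\tfrac13|\varphi'(0)|,\ |\varphi'(0)|\Big],$$
because $(1-1/K)^{K-1}\ge1/3$. As $K\ge2$, the function $\varphi$ is strictly decreasing on this interval. Define $\lambda_1\in(\mu,\lambda_2)$ by
$$\varphi(\lambda_1)=\tfrac12\big(\varphi(\mu)+\varphi(\lambda_2)\big).$$
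The bounds on $\varphi'$ give $\lambda_1-\mu\ge(\lambda_2-\mu)/6$, so $\lambda_1\ge\lambda_2/6$. Set
$$c=\frac4{1-2\mu/\lambda_1+\mu/\lambda_2},\qquad\beta_1=-\frac{2c\mu}{\lambda_1},\qquad\beta_2=\frac{c\mu}{\lambda_2}.$$
Then $4-\beta_1-\beta_2=c$. Since $\bar Q\ge100$, we have $0<c\le5$, $0<-\beta_1\le60/\bar Q$ and $0<\beta_2<1$.

These values of $\beta_1,\beta_2$ are realized by
$$\tau_1=0,\qquad\cosh s=1-\beta_1,\qquad\cosh\tau_2=\frac{\cosh s}{1-\beta_2}.$$
From $s^2/2\le\cosh s-1\le60/\bar Q$ we get $s\le11/\sqrt{\bar Q}$. Scale $\tilde x$ to have norm $D$.

For $u(\lambda)=\lambda$, the coefficient in (11) is $c\mu(1-2+1)=0$. For $u(\lambda)=\lambda\varphi(\lambda)$, it is $c\mu\big(\varphi(\mu)-2\varphi(\lambda_1)+\varphi(\lambda_2)\big)=0$. Hence there are scalars $\alpha,\alpha'$ with
$$\sum_mH_m\tilde x=\alpha e_1,\qquad\sum_m\varphi(H_m)H_m\tilde x=\alpha'e_1 .$$
Since $\varphi(\lambda_1)\ne\varphi(\lambda_2)$, we can choose $t_1,t_2$ so that
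$$t_1+t_2=\alpha,\qquad\varphi(\lambda_1)t_1+\varphi(\lambda_2)t_2=\alpha' .$$
The first equation gives $x^\star=\tilde x$. Because $H_{i,\mathrm{even}}e_1=\lambda_ie_1$, the second equation and (10) give $S(x^\star)=x^\star$. Thus $\rho=0$, and (12) yields the first term of the theorem.

**An instance with drift at most $\bar\rho$.** Let $\bar\rho>0$. Take $\lambda_1=\lambda_2=L$, $\tau_1=\tau_2=0$ and $\cosh s=1+2/(\kappa-1)$, so that $s\le2/\sqrt{\kappa-1}$. Scale $\tilde x$ to have norm $\bar\rho/\mu\le D$.

Now $\beta_1=\beta_2=-2/(\kappa-1)$, and the coefficient in (11) vanishes for $u(\lambda)=\lambda$. We can therefore choose $t_1=t_2$ so that $x^\star=\tilde x$.

Each $h_m$ lies in the range of $P_m$, so $(I-P_m)\nabla f_m(x^\star)=\mu(I-P_m)x^\star$. Using (10) and $\sum_m\nabla f_m(x^\star)=0$,
$$x^\star-S(x^\star)=\frac14\sum_m\big(\varphi(H_m)-\varphi(L)I\big)\nabla f_m(x^\star)=\frac{\mu\big(\varphi(\mu)-\varphi(L)\big)}4\sum_m(I-P_m)x^\star .$$
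Since $0\le\varphi(L)\le\varphi(\mu)\le\eta K$, this gives $\rho\le\mu\|x^\star\|=\bar\rho$. Inequality (12) yields the second term. ∎

### E.2 Proof of Proposition 3

Work on $(\ell^2)^n$, and let $\psi_j$ apply the function
$$\psi(x)=\frac18\Big(x_1^2-2x_1+\sum_{k\ge1}(x_k-x_{k+1})^2\Big)$$
to block $j$. This function is convex and 1-smooth. Take $a_j=1$ for $j<n$ and $a_n=q$.

Each block of the fixed point solves $(1-q)x+q\nabla\psi(x)=0$. The solution is $x_k=\gamma^k$, where
$$\gamma=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}.$$

A call to $\nabla\psi_j$ makes at most one new coordinate of block $j$ available, and none in the other blocks. If the algorithm makes $N_j$ such calls, then by Jensen's inequality
$$\frac{\mathbb E\|z-z^\circ\|^2}{\|z^\circ\|^2}\ge\frac1n\sum_j\mathbb E\gamma^{2N_j}\ge\gamma^{\frac2n\sum_j\mathbb EN_j}.$$
For $q\ge3/4$ we have $\ln(1/\gamma)\le4\sqrt{1-q}$, which proves the claim. ∎
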